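# On Optimal Ascent Directions for Training Implicit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit models are often trained with phantom gradients, which are cheap substitutes for the exact gradient. Geng et al. gave a sufficient condition for such a substitute to be an ascent direction. For the $k$-term Neumann series it reads $L^k<\kappa^{-2}$, where $L$ is the contraction factor and $\kappa$ is the condition number of the parameter Jacobian. *How much computation does an ascent direction really need?* We show that $k-1$ products with the state Jacobian and $2m-1$ products with the parameter Jacobian or its transpose can guarantee one, in every dimension, if and only if
$$\big(1+L^k\big)\Big(1+\big(\tfrac{\kappa-1}{\kappa+1}\big)^{2m}\Big)<2 .$$
More generally, we determine the exact minimax cosine similarity and relative error for every budget, and attain both with a polynomially preconditioned phantom gradient. The lower bound holds for every adaptive deterministic method, and for randomized methods up to a term that vanishes as the dimension grows. For fixed $\kappa$, the cost of a guaranteed ascent direction falls from order $1/(1-L)$ to order $\log(1/(1-L))$, which is optimal.

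## 1 Introduction

A deep equilibrium model [2] defines its hidden state by a fixed-point equation, so its exact gradient requires a large linear solve. Phantom gradients [1] and Jacobian-free backpropagation (JFB) [3] replace this solve with a few backward steps. Their basic justification is that the result still has a positive inner product with the gradient.

The known guarantees are restrictive. The ascent theorem of Geng et al. [1, Theorem 1] covers the $k$-term Neumann series when $L^k<\kappa^{-2}$. The analysis of JFB [3] and its recent stochastic extension [4] assume essentially the case $k=1$ of this inequality. These are sufficient conditions for particular estimators. They leave open what another estimator could achieve at the same cost.

We settle this question under the same assumptions. Our results are:

1. an ascent condition that contains the condition of [1] and also covers preconditioned estimators (Theorem 1);
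2. the exact optimal accuracy at every budget, and a closed-form necessary and sufficient condition for ascent (**Theorem 2, the main result**);
3. the optimal total cost up to an absolute constant, which shows that forward-mode products can reduce it exponentially (Corollary 6).

The truncated Neumann series also turns out to be exactly worst-case optimal among methods that use only forward passes and backpropagation.

## 2 Method

### 2.1 Implicit Differentiation on a Budget

Let $h^*=\mathcal F(h^*,\theta)$ be the equilibrium and $\mathcal L$ the loss. We use the convention $(\partial a/\partial b)_{ij}=\partial a_j/\partial b_i$ of [1] and set, at $h^*$,
$$M=\frac{\partial\mathcal F}{\partial h}\in\mathbb R^{d_h\times d_h},\qquad J=\frac{\partial\mathcal F}{\partial\theta}\in\mathbb R^{d_\theta\times d_h},\qquad v=\frac{\partial\mathcal L}{\partial h}.$$
The exact gradient is
$$g=Ju,\qquad u=(I-M)^{-1}v .$$
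Fix $0<L<1<\kappa$ and put $\rho=(\kappa-1)/(\kappa+1)$. An *instance* is a triple $(M,J,v)$ with
$$\|M\|\le L,\qquad I\preceq G:=J^\top J\preceq\kappa^2I,\qquad v\ne0 .$$
This is the setting of [1], with the lower bound on the singular values of $J$ scaled to one. We write $\|x\|_G^2=x^\top Gx$ and denote cosine similarity by $\cos(\cdot,\cdot)$, with $\cos(0,g)=0$.

A *method* receives $v$, $L$, $\kappa$ and the dimensions. It multiplies adaptively chosen vectors by $M$ or $J$ (reverse mode) or by $M^\top$ or $J^\top$ (forward mode), and it returns any vector $\hat g\in\mathbb R^{d_\theta}$. All other computation is free. The total number of products is at most some $Q$, which is arbitrary but does not depend on the dimensions.

**Definition.** For integers $k,m\ge1$, a method has *budget $(k,m)$* if every run makes

- at most $k-1$ products with $M$, and
- at most $m$ products with $J$ **or** at most $m-1$ products with $J^\top$.

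Products with $M^\top$ are not charged. The second requirement holds whenever at most $2m-1$ products involve $J$ or $J^\top$.

### 2.2 Motivation

Theorem 1 of [1] states that $Av$ is an ascent direction if
$$\|A(I-M)-J\|<\sigma_{\min}(J)^2/\sigma_{\max}(J).\tag{1}$$
For the $k$-term Neumann series with damping $\lambda\in(0,1]$, the matrix inside the norm is $-J(\lambda M+(1-\lambda)I)^k$. The worst case is $M=LI$, so (1) covers all instances exactly when $(1-\lambda+\lambda L)^k<\kappa^{-2}$. This takes about $2\ln\kappa/(1-L)$ steps at best.

Yet the undamped sum
$$w=\sum_{t=0}^{k-1}M^tv=u-M^ku\qquad\text{satisfies}\qquad\|u-w\|\le L^k\|u\|.\tag{2}$$
It therefore makes an acute angle with $u$ for every $k$. Ascent can fail only because $J$ distorts angles. A method can spend products on reducing the angle or on correcting the distortion, and we determine the best combination. All proofs are in the Appendix.

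### 2.3 General Condition for Ascent

**Theorem 1.** *Let $\hat g$ and $w$ be any vectors with*
$$\|u-w\|\le\varepsilon\|u\|,\qquad\|J^\top\hat g-w\|\le\tau\|w\|,\qquad\varepsilon^2+\tau^2<1 .$$
*Then $\langle\hat g,g\rangle>0$. If $\hat g$ lies in the range of $J$, then*
$$\cos(\hat g,g)\ge\frac{\sqrt{(1-\varepsilon^2)(1-\tau^2)}-\varepsilon\tau}{\kappa}.\tag{3}$$

**Remark 1.** This contains (1). Let the extreme singular values of $J$ be $1$ and $\kappa$. Take $w=G^{-1}J^\top Av$ and $\hat g=2Av/(1+\kappa^2)$. The two error bounds hold with $\varepsilon=\|A(I-M)-J\|$ and $\tau=(\kappa^2-1)/(\kappa^2+1)$. Ascent follows when $\varepsilon<2\kappa/(1+\kappa^2)$, whereas (1) requires $\varepsilon<1/\kappa$.

### 2.4 Instantiations

Let $\mathcal P_m$ be the real polynomials of degree less than $m$. For $p\in\mathcal P_m$ and $w$ as in (2), the *preconditioned phantom gradient* is
$$\hat g=J\,p(J^\top J)\,w .\tag{4}$$
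For a given $p$, it uses $k-1$ products with $M$, $m$ with $J$ and $m-1$ with $J^\top$, and stores a constant number of vectors. We consider three choices of $p$.

**Chebyshev form.** Let $T_m$ be the Chebyshev polynomial and define $p$ by
$$1-xp(x)=\tau_m\,T_m\Big(\frac{\kappa^2+1-2x}{\kappa^2-1}\Big),\qquad \tau_m=\frac1{T_m\big(\frac{\kappa^2+1}{\kappa^2-1}\big)}=\frac{2\rho^m}{1+\rho^{2m}}.\tag{5}$$
The error bounds in Theorem 1 then hold with $\varepsilon=L^k$ and $\tau=\tau_m$.

**Minimal-residual form.** Choose $p$ to minimize $\|J^\top\hat g-w\|$. This is the $m$-th LSQR iterate [6] for $J^\top\hat g=w$. It uses one more product with $J^\top$, so it still has budget $(k,m)$, and its relative residual is at most $\tau_m$. It needs no knowledge of $\kappa$: ascent is certified once the observed relative residual is below $\sqrt{1-L^{2k}}$.

**Minimax form.** For $0<\varepsilon<1$, let $\mathcal C_\varepsilon$ be the set of triples $(G,u,w)$, in any finite dimension, with $I\preceq G\preceq\kappa^2I$, $\|u\|_G=1$ and $\|u-w\|\le\varepsilon\|u\|$. Define
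$$E_m(\varepsilon)=\min_{p\in\mathcal P_m}\ \max_{(G,u,w)\in\mathcal C_\varepsilon}\|u-p(G)w\|_G,\qquad c_m(\varepsilon)=\sqrt{1-E_m(\varepsilon)^2},\tag{6}$$
and let $p_*$ be a minimizer. It depends only on $\varepsilon,\kappa,m$, and Proposition 3 gives a convex program for it.

### 2.5 Optimality

The estimator (4) is linear, nonadaptive, and treats the two Jacobians one after the other. Our main theorem shows that these restrictions lose nothing in the worst case.

**Theorem 2.** *Let $E=E_m(L^k)$ and $c=c_m(L^k)$.*

*(i) On every instance, the estimator (4) with $p=p_*$ satisfies $\|\hat g-g\|\le E\|g\|$ and $\cos(\hat g,g)\ge c$.*

*(ii) Let $d_h\ge2Q+2$ and $d_\theta\ge d_h+Q+1$. For every deterministic method with budget $(k,m)$, some instance of these dimensions has $\|\hat g-g\|\ge E\|g\|$ and $|\cos(\hat g,g)|\le c$.*

*(iii) Let $0<\delta<1$. For every randomized method with budget $(k,m)$, some instance with $d_h=d_\theta\le(k+2)^{4m}(Q+1)/\delta$ has*
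$$\mathbb E\|\hat g-g\|^2\ge(E^2-\delta)\|g\|^2,\qquad\mathbb E\cos^2(\hat g,g)\le c^2+\delta .$$

*(iv) We have $c>0$ if and only if*
$$\boxed{(1+L^k)(1+\rho^{2m})<2.}\tag{7}$$
*When (7) holds, all three forms in Section 2.4 are ascent directions on every instance.*

When (7) fails, every deterministic method can thus be forced to return a vector exactly orthogonal to the gradient. No randomized method can then guarantee a positive expected cosine similarity independent of the dimension.

**Proposition 3.** *(i) $E_m(\varepsilon)^2$ is the least $t$ for which some $\nu\ge0$ and $p\in\mathcal P_m$ satisfy*
$$x\,(a-p(x)b)^2\le t\,xa^2+\nu\big((a-b)^2-\varepsilon^2a^2\big)\quad\text{for all }x\in[1,\kappa^2],\ a,b\in\mathbb R.\tag{8}$$
*This is a convex program in $m+2$ variables, and any optimal $p$ minimizes (6).*

*(ii) With $s=\kappa\tan(\tfrac12\arcsin\varepsilon)$, we have $c_1(\varepsilon)=\max\{0,(1-s^2)/(1+s^2)\}$.*

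*(iii) As $m\to\infty$, $c_m(\varepsilon)^2$ increases to $(1-\varepsilon^2)/(1-\varepsilon^2+\kappa^2\varepsilon^2)$.*

**Remark 2.** Every instance is realized at $\theta=0$ by the layer $\mathcal F(h,\theta)=M^\top h+J^\top\theta$ with loss $\langle v,h\rangle$. A forward pass is then a product with $M^\top$. Consequently, any scheme built from forward passes and backpropagation, with $k-1$ backward steps through the state, has budget $(k,1)$. Examples are both estimators of [1] with any damping, Broyden and Anderson solvers, and the reuse of forward quasi-Newton matrices [5]. For these schemes, (7) becomes
$$L^k<\frac{2\kappa}{1+\kappa^2},$$
and none has a better worst-case cosine similarity than the undamped Neumann series.

In optimization layers and bilevel problems, $\mathcal F$ is a gradient step and $M$ is symmetric. The exact answer has the same form there.

**Theorem 4.** *Restrict the instances to symmetric $M$, and charge products with $M^\top$ as products with $M$. Define $q\in\mathcal P_k$ by $1-(1-x)q(x)=T_k(x/L)/T_k(1/L)$. Then Theorem 2 holds with $w=q(M)v$ and with $L^k$ replaced by $1/T_k(1/L)$.*

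### 2.6 Convergence Theory

Let $\mathcal R$ be the average loss over $n$ examples. Then $\nabla\mathcal R$ is the gradient of the stacked triple
$$M=\operatorname{diag}(M_1,\dots,M_n),\qquad J=n^{-1/2}[J_1\ \cdots\ J_n],\qquad v=n^{-1/2}(v_i)_{i\le n}.$$
Theorem 2(i) bounds a relative error, so the standard analysis of biased gradient descent [8] gives convergence without an error floor.

**Corollary 5.** *Let $\mathcal R$ be $\ell$-smooth with $\mathcal R(\theta_0)-\inf\mathcal R\le\Delta$. Suppose that (7) holds and that the stacked matrices satisfy the bounds of Section 2.1 at every iterate. Let $\theta_{t+1}=\theta_t-\eta(\hat g_t+\zeta_t)$, where $\eta\le1/\ell$, $\hat g_t$ is the minimax form, and the noise $\zeta_t$ has conditional mean zero and conditional second moment at most $\sigma^2$. Then*
$$\frac1N\sum_{t<N}\mathbb E\|\nabla\mathcal R(\theta_t)\|^2\le\frac1{c^2}\Big(\frac{2\Delta}{\eta N}+\ell\eta\sigma^2\Big).$$

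With $\eta=1/(\ell\sqrt N)$ the bound is $O(1/\sqrt N)$ at a fixed budget. Theorem 3 of [1] gives $O(\epsilon+\log N/\sqrt N)$ for an absolute gradient error $\epsilon$. That theorem does not need our conditioning assumption, so the two statements are complementary.

## 3 Computational Cost

Let $Q^*$ be the least total number of products, of all four kinds, with which a deterministic method finds an ascent direction on every instance. Put
$$H_1=\frac1{\ln(1/L)},\qquad H_2=\frac1{2\ln(1/\rho)},\qquad C=\min\{H_1,H_2\}\Big(1+\Big|\ln\frac{H_1}{H_2}\Big|\Big).$$
Here $H_1\sim1/(1-L)$ as $L\to1$, and $H_2\sim\kappa/4$ as $\kappa\to\infty$.

**Corollary 6.** $\;C/2-1<Q^*<3C+1$.

For fixed $\kappa$ and $L\to1$, this gives $Q^*=\Theta(\log\frac1{1-L})$. By Remark 2, methods that never use $J^\top$ need $\Omega(\frac1{1-L})$ products. The table evaluates the ascent conditions at $\kappa=10$ and lists the total number of products.

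| $L$ | Neumann series under (1) | Condition (7), $m=1$ | Condition (7), $k=5$ |
|---|---|---|---|
| 0.9 | 44 | 16 | 11 ($m=4$) |
| 0.99 | 459 | 162 | 23 ($m=10$) |
| 0.999 | 4603 | 1619 | 33 ($m=15$) |

## 4 Related Work

**Inexact Gradients for Implicit Models.** The closest results are the ascent conditions of [1, 3, 4]. Wu Fung et al. [3] already use the coercivity of $(I-M)^{-1}$, which is the acute-angle observation of Section 2.2 for $k=1$. Shaban et al. [9] study descent for truncated backpropagation in bilevel problems. Error bounds for implicit, unrolled and one-step differentiation appear in [10, 11]. These works analyze specific estimators. We know of no earlier exact characterization over all methods.

**Preconditioning.** Solving $J^\top\hat g=w$ by a Krylov method is a truncated Gauss–Newton step, as in Hessian-free optimization [12]. Chebyshev iteration and LSQR [6] are classical. The sufficiency of (7) for $m=1$ also follows from Wielandt's inequality [7]. Our contribution is the exact trade-off between the two Jacobians and the proof that it cannot be beaten.

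**Matrix–Vector Lower Bounds.** Resisting oracles and hard spectra at Chebyshev points go back to Nemirovsky [13]. Randomized methods have been reduced to Krylov methods through random rotations [14], with recent applications to linear systems [15, 16]. Appendix A.4 adapts these two ideas. Those results concern a single matrix. Here products with two noncommuting matrices may be interleaved, and the construction in Appendix A.3 shows that interleaving does not help. Lower bounds for bilevel optimization [17] concern the different task of finding a stationary point.

## 5 Limitation and Future Work

Our results are worst-case statements in exact arithmetic at an exact equilibrium, and we report no training experiments. Full column rank of $J$ is a strong assumption, especially for a whole data set. It cannot simply be dropped, since (7) fails for every fixed budget as $\kappa\to\infty$.

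A cheap ascent direction may have small cosine similarity, as Proposition 3(iii) quantifies. The saving in Corollary 6 therefore does not imply an equal saving in training time. Finally, the dimension in our randomized lower bound is exponential in $m$, and we do not know whether a polynomial dimension suffices.

## 6 Conclusion

We have replaced a sufficient condition for ascent by an exact one. At every budget, a truncated Neumann series followed by a polynomial preconditioner has the best possible worst-case accuracy, and it guarantees ascent precisely when (7) holds.

## Appendix A. Proof of Theorems

We repeatedly use an elementary fact. If $x\neq0$ and $\|x-y\|\le\varepsilon\|x\|$ with $\varepsilon<1$, then $y\ne0$ and $\angle(x,y)\le\arcsin\varepsilon$.

### A.1 Proof of Theorem 1

By the triangle inequality for angles, $\angle(J^\top\hat g,u)\le\arcsin\varepsilon+\arcsin\tau$. The cosine of this sum is $\gamma=\sqrt{(1-\varepsilon^2)(1-\tau^2)}-\varepsilon\tau$, which is positive because $\varepsilon^2+\tau^2<1$. Hence
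$$\langle\hat g,g\rangle=\langle J^\top\hat g,u\rangle\ge\gamma\|J^\top\hat g\|\|u\|>0 .$$
We have $\|u\|\ge\|g\|/\kappa$, and $\|J^\top\hat g\|\ge\|\hat g\|$ for $\hat g$ in the range of $J$. This proves (3). ∎

### A.2 Proof of Theorem 2(i) and (iv)

**Lemma 7.** *The extrema in (6) are attained, $\varepsilon\le E_m(\varepsilon)\le1$, and*
$$E_m(\varepsilon)=\max_{(G,u,w)\in\mathcal C_\varepsilon}\ \min_{p\in\mathcal P_m}\|u-p(G)w\|_G .$$

*Proof.* Each triple defines a convex quadratic $\phi(p)=\|u-p(G)w\|_G^2$ on $\mathcal P_m$. Let $\mathcal Q$ be the set of these quadratics, a subset of a finite-dimensional space.

The set $\mathcal Q$ is convex. Indeed, for $0\le t\le 1$ the triple
$$\big(G_1\oplus G_2,\ \sqrt t\,u_1\oplus\sqrt{1-t}\,u_2,\ \sqrt t\,w_1\oplus\sqrt{1-t}\,w_2\big)$$
lies in $\mathcal C_\varepsilon$ and gives $t\phi_1+(1-t)\phi_2$.

The set $\mathcal Q$ is also compact. Compressing $G$ to $\operatorname{span}(u,w,Gw,\dots,G^{m-1}w)$ preserves the constraints and $\phi$, so dimensions up to $m+1$ suffice. In each dimension the triples form a compact set, since $\|u\|\le1$ and $\|w\|\le2$.

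The map $(\phi,p)\mapsto\phi(p)$ is continuous, linear in $\phi$ and convex in $p$. Both domains are convex and one is compact, so Sion's theorem [18] gives $\inf_p\max_\phi\phi(p)=\max_\phi\inf_p\phi(p)$. The infimum on the right is attained because it is a least-squares problem. One-dimensional triples with $u=w$ give $\max_\phi\phi(p)\ge\max_{x\in[1,\kappa^2]}(1-p(x))^2$. This is coercive in $p$, so the infimum on the left is attained too.

The choice $p=0$ gives $E_m\le1$. To see $E_m\ge\varepsilon$, take $G=I$, $u=(\sqrt{1-\varepsilon^2},\varepsilon)$ and $w=(\sqrt{1-\varepsilon^2},0)$. ∎

**Part (i).** Put $\varepsilon=L^k$. By (2), $(G,u/\|g\|,w/\|g\|)\in\mathcal C_\varepsilon$. Therefore $\|g-\hat g\|=\|u-p_*(G)w\|_G\le E\|g\|$, which implies $\cos(\hat g,g)\ge\sqrt{1-E^2}$.

**Part (iv).** Write $\tau=\tau_m$. Since $\sqrt{1-\tau^2}=(1-\rho^{2m})/(1+\rho^{2m})$, condition (7) is equivalent to $\varepsilon^2+\tau^2<1$.

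Suppose that it holds. Theorem 1 gives ascent for the Chebyshev and minimal-residual forms. Its proof also applies to any triple in $\mathcal C_\varepsilon$, with $J=G^{1/2}$ and $p$ from (5). Rescaling $p$ for that triple gives $\min_p\|u-p(G)w\|_G^2\le1-\gamma^2/\kappa^2$. Lemma 7 now yields $c\ge\gamma/\kappa>0$, and part (i) gives ascent for the minimax form.

Suppose instead that $\varepsilon^2\ge1-\tau^2$. Let $\pi(x)=1-xp(x)$ be the polynomial in (5). There are points $1=x_0<\dots<x_m=\kappa^2$ with $\pi(x_i)=(-1)^i\tau$. The Lagrange weights $\mu_i=\prod_{j\ne i}x_j/(x_j-x_i)$ have signs $(-1)^i$, and $\sum_i\mu_if(x_i)=f(0)$ whenever $\deg f\le m$. Taking $f=1$ and $f=\pi$ gives $\sum_i\mu_i=1$ and $\sum_i|\mu_i|=1/\tau$. Set
$$G=\operatorname{diag}(x_i),\qquad u_i=(-1)^i\sqrt{|\mu_i|},\qquad w_i=\tau\sqrt{|\mu_i|}.$$
Then $\|u-w\|^2=1/\tau-\tau=(1-\tau^2)\|u\|^2$, so this triple lies in $\mathcal C_\varepsilon$ after normalization. For every $p\in\mathcal P_m$,
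$$u^\top Gp(G)w=\tau\sum_i\mu_ix_ip(x_i)=0 .$$
Hence $E=1$ and $c=0$. ∎

### A.3 The Hard Instance

In the next lemma, $S_{a,j}$ contains everything reachable from $v$ by $a$ products with $M$, $j$ products with $J^\top J$ and any number of products with $M^\top$, in any order.

**Lemma 8.** *There is an instance with $d_h=d_\theta=D\le(k+2)^{2m-1}$, and there are subspaces $S_{a,j}\subseteq\mathbb R^D$ for $0\le a\le k-1$ and $0\le j\le m$, nondecreasing in both indices, such that $v\in S_{0,0}$ and*
$$M^\top S_{a,j}\subseteq S_{a,j},\qquad MS_{a,j}\subseteq S_{a+1,j}\ \ (a<k-1),\qquad J^\top JS_{a,j}\subseteq S_{a,j+1}\ \ (j<m),\tag{9}$$
$$\operatorname{dist}(g,\,JS_{k-1,m-1})\ge E\|g\|.\tag{10}$$

*Proof.* We take one hard problem for each matrix and place both on a single space that has two different tensor decompositions.

**Step 1: the problem for $G$.** Take a maximizing triple in Lemma 7 and rescale its two vectors to unit length. This gives a matrix $G_0$ on $\mathbb R^{n_0}$ and unit vectors $u_0,w_0$ such that, with $K_j=\operatorname{span}(w_0,\dots,G_0^jw_0)$,
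$$\|u_0-z\|_{G_0}\ge E\|u_0\|_{G_0}\qquad\text{for all }z\in K_{m-1}.\tag{11}$$
Let $\beta=\angle(u_0,w_0)$. Then $\beta\le\arcsin L^k$, and $\beta>0$ because $E>0$. Write $u_0=\cos\beta\,w_0+\sin\beta\,r_0$ with a unit vector $r_0\perp w_0$.

**Step 2: the problem for $M$.** Let $f_0,\dots,f_k$ be an orthonormal basis of $\mathbb R^{k+1}$, and let $F_a=\operatorname{span}(f_0,\dots,f_a)$. Put $\omega=(\sin\beta)^{1/k}\le L$ and define
$$M_0f_i=\omega f_{i+1}\ \ (i\le k-2),\qquad M_0f_{k-1}=\omega\sqrt{1-\omega^2}\,f_k,\qquad M_0f_k=\omega^2f_k .$$
The nonzero rows of $M_0$ are orthogonal and have norm $\omega$, so $\|M_0\|\le L$. Also $M_0F_a\subseteq F_{a+1}$ and $M_0^\top F_a\subseteq F_a$ for $a\le k-1$. Substitution shows that
$$y:=(I-M_0)^{-1}f_0=\sum_{i<k}\omega^if_i+\frac{\omega^k}{\sqrt{1-\omega^2}}f_k,\qquad\|y\|^2=\frac1{1-\omega^2}.$$
Hence there is a unit vector $b\in F_{k-1}$ with
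$$y/\|y\|=\cos\beta\,b+\sin\beta\,f_k .\tag{12}$$

**Step 3: joining the problems.** Let $\mathcal E$ be a separable infinite-dimensional real Hilbert space, and fix a unit vector $r\in\mathcal E$. Set
$$\mathcal K=F_{k-1}\otimes\mathcal E,\qquad\mathcal H=\mathbb R^{k+1}\otimes\mathcal E=\mathcal K\oplus(f_k\otimes\mathcal E),\qquad x_*=b\otimes r\in\mathcal K .$$
The space $\mathcal K\otimes w_0^\perp$ is also separable and infinite-dimensional. So there is a unitary map $\Phi:\mathcal K\otimes w_0^\perp\to\mathcal E$ with $\Phi(x_*\otimes r_0)=r$. Define a unitary map $\Psi:\mathcal K\otimes\mathbb R^{n_0}\to\mathcal H$ by
$$\Psi(x\otimes w_0)=x,\qquad\Psi(x\otimes z)=f_k\otimes\Phi(x\otimes z)\quad(z\perp w_0).$$
On $\mathcal H$ put
$$\mathsf M=M_0\otimes I,\qquad\mathsf G=\Psi(I\otimes G_0)\Psi^*,\qquad v=(f_0\otimes r)/\|y\| .$$
Then $\|\mathsf M\|\le L$ and $I\preceq\mathsf G\preceq\kappa^2I$. By (12) and the choice of $\Phi$,
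$$u:=(I-\mathsf M)^{-1}v=\cos\beta\,x_*+\sin\beta\,f_k\otimes r=\Psi(x_*\otimes u_0).$$

**Step 4: the reachable subspaces.** Fix $0\le a\le k-1$ and $j\ge0$. For a linear subspace $Y\subseteq\mathcal E$, let $X_a(Y)=F_a\otimes r+F_{k-1}\otimes Y$. Consider the map
$$Y\mapsto\Phi\big(X_a(Y)\otimes(K_j\cap w_0^\perp)\big).$$
It is monotone and commutes with increasing unions. Its iterates starting from $\{0\}$ therefore increase, and their union $Y_{a,j}$ is a fixed point. The spaces $Y_{a,j}$ are nondecreasing in $a$ and $j$.

The fixed-point property gives two descriptions of one subspace:
$$R_{a,j}:=F_a\otimes r+\mathbb R^{k+1}\otimes Y_{a,j}=\Psi\big(X_a(Y_{a,j})\otimes K_j\big).$$
The first description shows that $v\in R_{0,0}$, that $\mathsf M^*R_{a,j}\subseteq R_{a,j}$, and that $\mathsf MR_{a,j}\subseteq R_{a+1,j}$ for $a<k-1$. The second shows that $\mathsf GR_{a,j}\subseteq R_{a,j+1}$.

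If $x\in R_{k-1,m-1}$, the second description also gives $\Psi^*x=x_*\otimes z+x'$, with $z\in K_{m-1}$ and $x'\in x_*^\perp\otimes\mathbb R^{n_0}$. The vector $x'$ is orthogonal to $x_*\otimes\mathbb R^{n_0}$ in the inner product defined by $I\otimes G_0$. By (11),
$$\|u-x\|_{\mathsf G}\ge\|u_0-z\|_{G_0}\ge E\|u_0\|_{G_0}=E\|u\|_{\mathsf G}.\tag{13}$$

**Step 5: finite dimension.** Define $Z_j=\mathbb R^{k+1}\otimes\mathcal E_j$ recursively. Let $\mathcal E_0=\operatorname{span}(r)$, and let $\mathcal E_{j+1}$ be spanned by $\mathcal E_j$ and the $k+1$ components of all vectors in $\mathsf GZ_j$. Then $u,v\in Z_0$ and $\mathsf GZ_j\subseteq Z_{j+1}$, and each $Z_j$ is invariant under $\mathsf M$ and $\mathsf M^*$. Since $\dim\mathcal E_{j+1}\le(1+(k+1)^2)\dim\mathcal E_j$, the space $Z=Z_{m-1}$ has dimension $D\le(k+2)^{2m-1}$.

Let $M$ be the restriction of $\mathsf M$ to $Z$, let $G$ be the compression of $\mathsf G$ to $Z$, and let $J=G^{1/2}$. Then $(M,J,v)$ is an instance with gradient $g=Ju$. Set $S_{a,j}=R_{a,j}\cap Z_j$ for $j<m$, and $S_{a,m}=Z$.

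The operators $G$ and $\mathsf G$ agree on $Z_j$ for $j\le m-2$, so (9) follows from Step 4. For $x\in Z$ we have $\|g-Jx\|=\|u-x\|_{\mathsf G}$, so (13) gives (10). ∎

### A.4 Proof of Theorem 2(ii) and (iii)

A general method may query vectors outside the reachable subspaces. We handle this by hiding the instance of Lemma 8 among $N$ copies.

**Preparations.** On $W=\mathbb R^D\otimes\mathbb R^N$ let $\bar M=M\otimes I$ and $\bar J=J\otimes I$. Put $\bar v=v\otimes e_1$, and define $\bar u$ and $\bar g$ in the same way. Suppose that linear isometries $O_1:\mathbb R^{d_h}\to W$ and $O_2:\mathbb R^{d_\theta}\to W$ satisfy
$$\bar u,\bar v\in\operatorname{ran}O_1,\qquad\bar J\operatorname{ran}O_1\subseteq\operatorname{ran}O_2 .\tag{14}$$
Then $(O_1^\top\bar MO_1,\ O_2^\top\bar JO_1,\ O_1^\top\bar v)$ is an instance, and its gradient $g'$ satisfies $O_2g'=\bar g$.

We define the isometries on growing subspaces while the method runs, using seed vectors $\xi_1,\dots,\xi_{Q+1}\in W$. There are two operations.

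- *Push* a vector $x$. If $x$ is outside the current domain, map its normalized component orthogonal to the domain to the normalized component of the current seed orthogonal to the range.
- *Pull* a vector $z\in W$. If $z$ is outside the current range, choose a unit vector orthogonal to the domain and map it to the normalized component of $z$ orthogonal to the range.

State vectors use $O_1$ and parameter vectors use $O_2$. First pull $\bar v$ and give its preimage to the method. At the $t$-th query, push the query vector with seed $\xi_t$, apply the corresponding barred matrix to its image, pull the result, and return the preimage. At the end, push $\hat g$ with seed $\xi_{Q+1}$. These answers are correct for every completion of $O_1,O_2$ that satisfies (14).

**What the method can reach.** Let $B\subseteq\mathbb R^N$ be the span of the rows of all seeds, viewed as $D\times N$ matrices. The space $W_B=\mathbb R^D\otimes B$ contains the seeds and is invariant under $\bar M$, $\bar J$ and their transposes.

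Start three counters at $a=i=j=0$. A product with $M$ increases $a$ by one, a product with $J$ sets $i\leftarrow j+1$, and a product with $J^\top$ sets $j\leftarrow i$. We always have $j\le i\le j+1$, so no counter decreases. Moreover, $i$ is at most the number of products with $J$, and $j$ is at most the number with $J^\top$. Either form of the budget thus gives $a\le k-1$ and $j\le i\le m$.

Set $S_{a,-1}=\{0\}$. Induction using (9) shows that throughout the run
$$\operatorname{ran}O_1\subseteq S_{a,j}\otimes e_1+W_B,\qquad\operatorname{ran}O_2\subseteq(JS_{a,i-1})\otimes e_1+W_B .$$
In particular, $O_2\hat g\in V\otimes e_1+W_B$ with $V=JS_{k-1,m-1}$.

Write $\Pi$ for orthogonal projection, and let $z=(g-\Pi_Vg)\otimes(e_1-\Pi_Be_1)$. Then $z\perp O_2\hat g$ and $\langle z,\bar g\rangle=\|z\|^2$. So $\bar g$ is at distance at least $\|z\|$ from every multiple of $O_2\hat g$. By (10),
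$$\frac{\|\hat g-g'\|^2}{\|g'\|^2}\ \ge\ 1-\cos^2(\hat g,g')\ \ge\ E^2\big(1-\|\Pi_Be_1\|^2\big).\tag{15}$$

**Deterministic methods.** Take $N=d_\theta$ and $\xi_t=v\otimes e_{t+1}$. Before $\xi_t$ is used, both ranges lie in $\mathbb R^D\otimes\operatorname{span}(e_1,\dots,e_t)$, so every push is defined.

During the run, the domains of $O_1$ and $O_2$ have dimensions at most $2Q+1$ and $Q+1$. Afterwards, pull $\bar u$ and complete $O_1$ arbitrarily. Then pull a basis of $\bar J\operatorname{ran}O_1$ into $O_2$ and complete $O_2$. The assumptions on $d_h$ and $d_\theta$ leave room for all these steps, and (14) holds. Since $B\perp e_1$, inequality (15) proves (ii).

**Randomized methods.** Take $N=\lceil D(Q+1)/\delta\rceil$ and $d_h=d_\theta=DN$. This dimension is at most $(k+2)^{4m}(Q+1)/\delta$. Let $O_1,O_2$ be independent Haar orthogonal matrices, so that (14) is automatic. Fix the method's random bits.

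Given adaptively revealed images and preimages, the rest of a Haar matrix is a uniformly random isometry between the two orthogonal complements. This follows by induction from the left and right invariance of Haar measure. Each newly revealed image or preimage is therefore uniform on the unit sphere of the relevant complement. Hence the procedure above generates exactly the joint law of $O_1,O_2$ and the run, provided that we use independent standard Gaussian seeds, uniform choices in the pulls, and uniform completions.

The subspace $B$ then has a rotation-invariant law and dimension at most $D(Q+1)$. Thus
$$\mathbb E\|\Pi_Be_1\|^2\le D(Q+1)/N\le\delta .$$
By (15), $\mathbb E\cos^2(\hat g,g')\le c^2+\delta$. The law of $(O_1,O_2)$ does not depend on the method's bits. Averaging over those bits, we conclude that some fixed pair $(O_1,O_2)$ satisfies the same bound. The first inequality in (15) then gives the error bound in (iii). ∎

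### A.5 Proof of Proposition 3

**(i)** Summing (8) over an eigenbasis of $G$ gives $\|u-p(G)w\|_G^2\le t$ on $\mathcal C_\varepsilon$.

Conversely, take $p=p_*$ and $t=E_m(\varepsilon)^2$. Consider the pairs
$$(s_0,s_1)=\big(\|u-p(G)w\|_G^2-t\|u\|_G^2,\ \ \|u-w\|^2-\varepsilon^2\|u\|^2\big)$$
over all $I\preceq G\preceq\kappa^2I$ and all $u,w$. By direct sums they form a convex cone, and this cone misses the open quadrant $\{s_0>0,\ s_1<0\}$. Separation gives $\nu_0,\nu_1\ge0$, not both zero, with $\nu_0s_0\le\nu_1s_1$ on the cone. Since $u=w\ne0$ gives $s_1<0$, we must have $\nu_0>0$. The one-dimensional case is (8) with $\nu=\nu_1/\nu_0$. Each constraint in (8) is convex in $(t,\nu,p)$.

**(ii)** By Lemma 7, $E_1$ is the maximum of $\sin\angle(Ju,Jw)$ over $J=G^{1/2}$ and $\angle(u,w)\le\arcsin\varepsilon$. The generalized Wielandt inequality [7] states that, for an invertible $J$ with condition number at most $\kappa$,
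$$\tan\tfrac12\angle(Ju,Jw)\le\kappa\tan\tfrac12\angle(u,w).$$
Equality holds for $J=\operatorname{diag}(1,\kappa)$ and the vectors $(\cos\alpha,\pm\sin\alpha)$. So the possible angles $\angle(Ju,Jw)$ fill the interval $[0,2\arctan s]$, and $c_1=\max\{0,\cos(2\arctan s)\}$.

**(iii)** Clearly $E_m$ is nonincreasing in $m$. Put $\psi(x)=1+\varepsilon^2(x-1)$ and $\nu=\kappa^2/\psi(\kappa^2)$. After normalization, the triple $G=\operatorname{diag}(1,\kappa^2)$, $u=(\sqrt{1-\varepsilon^2},\varepsilon)$, $w=(\sqrt{1-\varepsilon^2},0)$ gives $E_m^2\ge\nu\varepsilon^2$.

For the converse, $x/\psi(x)\le\nu$ on $[1,\kappa^2]$. By Cauchy–Schwarz,
$$x\Big(a-\frac b\psi\Big)^2=\frac x{\psi^2}\big((\psi-1)a+(a-b)\big)^2\le\nu\big((\psi-1)a^2+(a-b)^2\big).$$
This is (8) with $1/\psi$ in place of $p$ and $t=\nu\varepsilon^2$. Approximate $1/\psi$ uniformly by polynomials. Since $\|w\|_G\le2\kappa$ on $\mathcal C_\varepsilon$, we obtain $E_m^2\to\nu\varepsilon^2$, which is the claim. ∎

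### A.6 Proof of Theorem 4

Put $\varepsilon=1/T_k(1/L)$. Then $u-w=\varepsilon\,T_k(M/L)u$, so $\|u-w\|\le\varepsilon\|u\|$. Appendix A.2 therefore applies unchanged.

For the lower bounds, we replace Step 2 of Lemma 8. Now $0<\sin\beta\le\varepsilon$, so some $\omega\in(0,L]$ satisfies $T_k(1/\omega)=1/\sin\beta$. Let $x_i=\omega\cos(i\pi/k)$ for $0\le i\le k$, and let $\mu_i$ be the Lagrange weights of these nodes for evaluation at $1$. Their signs are $(-1)^i$. Interpolating $1$ and $T_k(x/\omega)$ gives $\sum_i\mu_i=1$ and $\sum_i|\mu_i|=1/\sin\beta$.

Set $M_0=\operatorname{diag}(x_i)$ and $y_i=\alpha\sqrt{|\mu_i|}$, with $\alpha>0$ chosen so that $f_0=(I-M_0)y$ is a unit vector. The nodes are distinct and $f_0$ has no zero entry. Orthonormalizing $f_0,M_0f_0,\dots,M_0^kf_0$ therefore gives a basis $f_0,\dots,f_k$ with $M_0F_a\subseteq F_{a+1}$.

The vector $z=((-1)^iy_i)_i$ is orthogonal to $F_{k-1}$, because $\sum_i\mu_i(1-x_i)f(x_i)=0$ for $f\in\mathcal P_k$. Also $\cos(z,y)=\sum_i\mu_i/\sum_i|\mu_i|=\sin\beta$. Choosing the sign of $f_k$ so that $f_k=z/\|z\|$ gives (12).

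The remaining steps preserve symmetry. They used $M_0^\top F_a\subseteq F_a$ only for uncharged products with $M^\top$, and there are none here. ∎

### A.7 Proof of Corollaries 5 and 6

**Corollary 5.** Write $g_t=\nabla\mathcal R(\theta_t)$. Smoothness and $\eta\le1/\ell$ give, conditionally on the past,
$$\mathbb E\,\mathcal R(\theta_{t+1})\le\mathcal R(\theta_t)-\eta\langle g_t,\hat g_t\rangle+\tfrac\eta2\|\hat g_t\|^2+\tfrac12\ell\eta^2\sigma^2 .$$
The two middle terms equal $-\frac\eta2(\|g_t\|^2-\|g_t-\hat g_t\|^2)$. By Theorem 2(i), this is at most $-\frac\eta2c^2\|g_t\|^2$. (If $v=0$, both vectors vanish.) Taking expectations and summing over $t$ proves the claim. ∎

**Corollary 6.** Let $H=\min\{H_1,H_2\}$, $R=\max\{H_1,H_2\}/H$ and $\Lambda=1+\ln R$, so that $C=H\Lambda$. For $k=m=Hy$, condition (7) reads
$$e^{-y}<\tanh\frac{y}{2R}.$$
The left side decreases in $y$ and the right side increases.

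The condition holds at $y=\Lambda$. Indeed, by concavity,
$$\tanh\frac\Lambda{2R}\ge\frac{\tanh(1/2)}R>\frac1{eR}=e^{-\Lambda}.$$
So $k=m=\lceil C\rceil$ suffices, and (4) then uses $3\lceil C\rceil-2<3C+1$ products.

The condition fails at $y=\Lambda/2$. Since $\Lambda\le2\sqrt R$,
$$\tanh\frac\Lambda{4R}\le\frac1{2\sqrt R}<\frac1{\sqrt{eR}}=e^{-\Lambda/2}.$$
A method that makes $Q^*$ products has budget $(Q^*+1,Q^*+1)$. Theorem 2(ii) and (iv) therefore force $Q^*+1>C/2$. ∎
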